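\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\scl}{s_{\mathrm{cl}}}
\newcommand{\shyp}{s_{\mathrm{hyp}}}
\newcommand{\Cl}{\mathsf{C}}

\title[Lower bounds for the supersolutions approach]{Lower bounds for the supersolutions approach to hypercontractivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Aoki, Bennett, Bez, Machihara, Matsuura and Shiraki deduced Nelson's inequality, at its optimal time, from a closure property of supersolutions. We determine how exceptional this is among ergodic symmetric Markov semigroups on probability spaces, for exponents $1<p<q<\infty$. With no diffusion or curvature hypothesis, we show that the closure property can hold at the optimal hypercontractive time only if the $L^p\to L^q$ norm is infinite at all earlier times. Otherwise the proportion of time lost is at least a negative power of an earlier norm, and an example shows that a power is the correct dependence. On every finite irreducible reversible chain, the time needed for closure is asymptotically twice the optimal time as $q\to\infty$ with $p$ fixed. On the Boolean cube, twice the optimal time suffices for all such $p$ and $q$.
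\end{abstract}
\maketitle

\section{Introduction}

Let $(P_s)_{s\ge0}$ be the Ornstein--Uhlenbeck semigroup, with generator $L=\Delta-x\cdot\nabla$, and let $1<p<q<\infty$. Aoki, Bennett, Bez, Machihara, Matsuura and Shiraki \cite{ABBMMS} proved, under mild growth conditions, that if $u>0$ satisfies $\partial_tu\ge Lu$ then so does
\begin{equation}\label{e:utilde}
\widetilde u(t,\cdot)=\big(P_s[u(t,\cdot)^{1/p}]\big)^q,
\end{equation}
provided that $e^{2s}=\frac{q-1}{p-1}$. Integration gives a monotone quantity, and hence Nelson's inequality $\|P_s\|_{p\to q}\le1$ at its optimal time \cite{Nelson}. They also showed, at a formal level, that the same closure property holds for any diffusion of curvature $c$ when
\begin{equation}\label{e:ctime}
e^{2cs}=\frac{q-1}{p-1}.
\end{equation}
Curvature bounds often fail to give optimal constants, but the closure property itself makes no reference to curvature or to diffusions. One might therefore hope to establish it by other means at the optimal time, on the sphere or the Boolean cube for instance. We show that this is impossible, for a general reason, and we estimate the time that must be lost.

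Throughout, $(E,\mu)$ is a probability space carrying a nonconstant function, and $P_tf(x)=\int f\dd\nu_{t,x}$ for probability kernels $\nu_{t,x}$. We call $(P_t)_{t\ge0}$ a \emph{symmetric Markov semigroup} if it is a strongly continuous semigroup of self-adjoint operators on $L^2(\mu)$. We always assume that it is ergodic, so that $P_tf\to\int f\dd\mu$ in $L^2(\mu)$. The generator is $L$, and $\lambda$ is the bottom of the spectrum of $-L$ on functions of mean zero.

To avoid questions of regularity we use the integrated form of $\partial_tu\ge Lu$. A \emph{supersolution} is a family $(u(t))_{t\ge0}$ of positive functions, each bounded and bounded away from zero, with $u(t+h)\ge P_hu(t)$ almost everywhere for all $t,h\ge0$. We write $\Cl(p,q,s)$ for the assertion that \eqref{e:utilde} maps supersolutions to supersolutions, and set
\[
\scl(p,q)=\inf\{s:\Cl(p,q,s)\text{ holds}\},\qquad \shyp(p,q)=\inf\{s:\|P_s\|_{p\to q}\le1\}.
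\]
Standard arguments, recalled in Section \ref{section:prep}, give
\begin{equation}\label{e:trivial}
\frac1{2\lambda}\log\frac{q-1}{p-1}\le\shyp(p,q)\le\scl(p,q).
\end{equation}

\begin{theorem}\label{t:main}
Let $1<p<q<\infty$ and $0<\theta<1$.
\begin{enumerate}
\item[(i)] There is $N=N(p,q,\theta)<\infty$ with the following property. If a symmetric Markov semigroup satisfies $\Cl(p,q,s)$ and $\|P_{\theta s}\|_{p\to q}\le K$ for some $s>0$ and $K\ge2$, then
\[
\shyp(p,q)\le(1-K^{-N})s.
\]
\item[(ii)] For every sufficiently large $K$ there is a diffusion semigroup on a compact interval which satisfies these hypotheses with $e^{2s}=\frac{q-1}{p-1}$, and for which $\shyp(p,q)\ge(1-K^{-1/3})s$.
\end{enumerate}
\end{theorem}

Part (i) concerns a single triple $(p,q,s)$, and its constant does not depend on the semigroup. Part (ii) shows that the power of $K$ cannot be replaced by any more slowly decaying function. The qualitative content of the theorem is the following.

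\begin{corollary}\label{c:blowup}
Let $1<p<q<\infty$. If a symmetric Markov semigroup has $\scl(p,q)=\shyp(p,q)<\infty$, then $\|P_t\|_{p\to q}=\infty$ for every $t<\shyp(p,q)$. In particular, $\scl(p,q)>\shyp(p,q)$ for every finite irreducible reversible chain and for the heat semigroup of every compact connected Riemannian manifold.
\end{corollary}

The Ornstein--Uhlenbeck semigroup is well known to be unbounded from $L^p$ to $L^q$ before Nelson's time. By Corollary \ref{c:blowup}, this abrupt transition is a necessary condition for the method of \cite{ABBMMS} to be sharp.

For a fixed process with jumps, the loss at large exponents can be computed. Consider an irreducible reversible chain on a finite set, with $Lf(x)=\sum_{y\ne x}k(x,y)(f(y)-f(x))$, and write $x\sim y$ if $k(x,y)>0$. Let $\Pi f(x)=\int\Pi(x,z)f(z)\dd\mu(z)$ be the orthogonal projection onto the $\lambda$-eigenspace of $-L$, and let
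\[
A=\max\{\Pi(y,z)-\Pi(x,z): x\sim y,\ z\in E\}>0.
\]

\begin{theorem}\label{t:finite}
Fix a finite irreducible reversible chain and $p>1$. As $q\to\infty$,
\[
\scl(p,q)=\frac1\lambda\log\frac{Aq}{\log q}+o(1),\qquad \shyp(p,q)=\frac1{2\lambda}\log q+O(1).
\]
In particular, $\scl(p,q)/\shyp(p,q)\to2$.
\end{theorem}

The factor $2$ is not confined to finite spaces. We say that $L$ is of \emph{pure jump type} if its Dirichlet form is given, on its whole domain, by
\[
\mathcal E(f,g)=\frac12\int_{E\times E}\nabla f\,\nabla g\dd J,\qquad\nabla f(x,y)=f(y)-f(x),
\]
where $J$ is a symmetric $\sigma$-finite measure such that $J(Z\times E)=0$ whenever $\mu(Z)=0$.

\begin{theorem}\label{t:jump}
\begin{enumerate}
\item[(i)] Let $c>0$ and $p>1$. Suppose that a symmetric Markov semigroup of pure jump type satisfies $\Cl(p,q,s)$ whenever $q>p$ and \eqref{e:ctime} holds. Then $c\le\lambda/2$.
\item[(ii)] On $\{-1,1\}^n$ let $Lf=\frac12\sum_i(f^i-f)$, where $f^i$ is $f$ with the $i$th variable negated, so that $\lambda=1$. Then $\Cl(p,q,s)$ holds whenever $1<p<q<\infty$ and \eqref{e:ctime} holds with $c=\frac12$.
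\end{enumerate}
\end{theorem}

Thus the diffusion hypothesis is not necessary for the conclusion of \cite{ABBMMS}. However, the best possible ratio $c/\lambda$ drops from $1$ for diffusions to exactly $\frac12$ for pure jump processes. On the cube, the time in (ii) is twice the optimal time of Bonami \cite{Bonami} and Gross \cite{Gross}.

Closure properties of supersolutions were developed systematically in \cite{BB}, and the one studied here was extended to Fokker--Planck flows in \cite{BNT}. For diffusions, families of related local hypercontractive inequalities characterise curvature-dimension bounds \cite{BBG}. The closest precedents for Theorem \ref{t:main} are the rigidity theorems of Cheng--Zhou \cite{CZ} and Gigli--Ketterer--Kuwada--Ohta \cite{GKKO}, which produce a gaussian factor in a space of curvature $1$ and spectral gap $1$, together with their quantitative versions \cite{CF,BF,FGS,FV}. Those results assume both the diffusion property and a curvature bound. Our Proposition \ref{p:factor} has a much poorer exponent, but assumes neither: the approximate absence of jumps is part of what has to be proved.

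Several ideas in the proofs are borrowed. Third-order expansions about the constants are a known source of obstructions to optimal hypercontractivity \cite{CLS,CFHQW}; here the expansion is applied to a pointwise inequality. Controlling jumps through a fourth moment follows the exchangeable-pairs proofs of fourth moment theorems \cite{DVZ}, and we finish that step with the Lindeberg--Trotter replacement argument. The passage from a local to a global estimate along a monotone flow, and the splitting of a perturbation according to its size, are as in \cite{DEFFL}.

Section \ref{section:abstract} proves Theorem \ref{t:main}(i) and Corollary \ref{c:blowup}, and Section \ref{section:OU} contains the example for Theorem \ref{t:main}(ii). Jump processes are treated in Section \ref{section:jump}. Section \ref{section:further} records a rigidity statement and the limits of our results.

\section{The abstract argument}\label{section:abstract}

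\subsection{Some preparation}\label{section:prep}
Let $M^r_tf=(P_t|f|^r)^{1/r}$. The property $\Cl(p,q,s)$ is equivalent to
\begin{equation}\label{e:commute}
M^q_tP_sf\le P_sM^p_tf\qquad(t\ge0)
\end{equation}
for all positive $f$ that are bounded and bounded away from zero. Indeed, \eqref{e:commute} follows by testing $\Cl(p,q,s)$ on the solution $u(t)=P_t[f^p]$, and the converse follows by applying \eqref{e:commute} to $u(t)^{1/p}$. By monotone limits and the bound $|P_sf|\le P_s|f|$, the inequality extends to all $f\in L^p(\mu)$.

Taking $L^q$ norms in \eqref{e:commute} gives the monotonicity of \cite{ABBMMS} in the form
\begin{equation}\label{e:mono}
\|P_sf\|_q\le\|P_sM^p_tf\|_q.
\end{equation}
For bounded $f$ the right-hand side tends to $\|f\|_p$ as $t\to\infty$, so $\|P_s\|_{p\to q}\le1$. Apply this last bound to $1+ag$, with $g$ bounded and of mean zero, and let $a\to0$. We get $(q-1)\|P_sg\|_2^2\le(p-1)\|g\|_2^2$, which completes the proof of \eqref{e:trivial}.

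For the rest of this section we rescale time and \emph{assume that $\Cl(p,q,1)$ holds}. We put
\[
\kappa=\frac12\log\frac{q-1}{p-1},\qquad\rho_t=e^{-\kappa t},\qquad\rho=\rho_1,
\]
so that $\lambda\ge\kappa$ and $(q-1)\rho^2=p-1$. Constants $C$ depend only on $p$ and $q$, and on $\theta$ where it appears. We write $O(\delta)$ for a number or function whose $L^r$ norm is at most $C_r\delta$ for each $r<\infty$.

\begin{lemma}\label{l:integrability}
For each $r<\infty$ there is $T=T(p,q,r)$ such that $\|P_T\|_{2\to r}\le1$.
\end{lemma}

\begin{proof}
The operator $P_1$ is a contraction on $L^1$, on $L^\infty$, and from $L^p$ to $L^q$. By the Riesz--Thorin theorem it is a contraction from $L^a$ to $L^b$, where $b'=a'q'/p'$ if $1<a\le p$, and $b=aq/p$ if $a\ge p$. Starting from $a=2$, finitely many iterations take the exponent beyond $r$.
\end{proof}

We shall use the nonnegative convex functions
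\[
\psi_r(x)=\frac{(1+x)^r-1-rx}{r}\qquad(x\ge-1,\ r>1).
\]
For fixed $r$, the function $\psi_r(x)$ is comparable to $x^2$ on $[-1,1]$ and to $x^r$ on $[1,\infty)$. On $[-1,1]$ we also have $\psi_r(x)=\frac{r-1}2x^2+O(|x|^3)$.

\subsection{An approximate Ornstein--Uhlenbeck factor}
Let $\gamma$ be the standard gaussian measure on $\mathbb R$ and let
\[
U_tF(z)=\int F\big(\rho_tz+(1-\rho_t^2)^{1/2}y\big)\dd\gamma(y).
\]
For bounded $F\in C^3(\mathbb R)$ put $[F]=\max_{1\le j\le3}\|F^{(j)}\|_\infty$. Note that $[U_tF]\le\rho_t[F]$.

\begin{proposition}\label{p:factor}
Let $0<\varepsilon\le1$. Suppose that $\varphi$ is real, $\|\varphi\|_2=1$, and $\varphi$ lies in the spectral subspace of $-L$ for $[\kappa,\kappa+\varepsilon]$. Then, for all bounded $F\in C^3(\mathbb R)$ and $t\ge0$,
\begin{align}
\|P_t[F(\varphi)]-(U_tF)(\varphi)\|_1&\le C\varepsilon^{1/48}[F],\label{e:intertwine}\\
\Big|\int F(\varphi)\dd\mu-\int F\dd\gamma\Big|&\le C\varepsilon^{1/48}[F].\label{e:law}
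\end{align}
\end{proposition}

\begin{proof}
Any $g$ in this spectral subspace can be written as $P_Tg_0$ with $\|g_0\|_2\le e^{T(\kappa+1)}\|g\|_2$. So Lemma \ref{l:integrability} gives $\|g\|_r\le C_r\|g\|_2$, and hence
\begin{equation}\label{e:eigen}
\varphi=O(1),\qquad P_t\varphi=\rho_t\varphi+O(\varepsilon)\quad(0\le t\le1).
\end{equation}

\emph{Step 1: expansion of the closure property.} Define
\[
m=P_1\varphi,\qquad v=P_1[\varphi^2]-m^2,\qquad w=P_1[\varphi^3]-3mv-m^3.
\]
These are the mean, variance and third central moment of $\varphi$ under $\nu_{1,x}$. For $\beta>0$ and all real $x$, the function $|1+x|^\beta$ differs from its cubic Taylor polynomial at $0$ by at most $C_\beta(x^4+|x|^{4+\beta})$. We use this with $\beta=r$ and then with $\beta=1/r$. For $r\in\{p,q\}$ and $|a|\le1$ it gives
\[
M^r_1(1+a\varphi)=1+am+\frac{r-1}2a^2v+\frac{r-1}6a^3\big((r-2)w-3mv\big)+O(a^4).
\]
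By \eqref{e:eigen} and Minkowski's inequality, $M^q_1P_1(1+a\varphi)=M_1^q(1+a\rho\varphi)+O(\varepsilon)$. Also $P_1m=\rho m+O(\varepsilon)$. Since $(q-1)\rho^2=p-1$, inequality \eqref{e:commute} with $s=t=1$ and $f=1+a\varphi$ becomes
\[
a^2V+\tfrac13a^3W+O(a^4+\varepsilon)\ge0,
\]
where
\[
V=P_1v-v,\qquad W=P_1[(p-2)w-3mv]-\rho\big((q-2)w-3mv\big).
\]
Taking both $a=\varepsilon^{1/4}$ and $a=-\varepsilon^{1/4}$, we obtain
\[
\tfrac13\varepsilon^{1/4}|W|\le V+O(\varepsilon^{1/2}).
\]
As $\int V\dd\mu=0$, it follows that $\|W\|_1\le C\varepsilon^{1/4}$ and $\|V\|_1=2\|V_-\|_1\le C\varepsilon^{1/2}$. Both functions are $O(1)$, so interpolation with $L^4$ gives
\begin{equation}\label{e:VW}
\|V\|_2+\|W\|_2\le C\delta,\qquad\delta=\varepsilon^{1/12}.
\end{equation}

\emph{Step 2: the second and fourth moments.} Since $\lambda\ge\kappa$, we have $\|v-\int v\dd\mu\|_2\le\|V\|_2/(1-\rho)$. Moreover $\int v\dd\mu=1-\rho^2+O(\varepsilon)$. Therefore
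\begin{equation}\label{e:v}
\|v-(1-\rho^2)\|_2\le C\delta.
\end{equation}
With $H=\varphi^2-1$, this and \eqref{e:eigen} give $\|P_1H-\rho^2H\|_2\le C\delta$. Now $|x^t-y^t|\le|x-y|/y$ for $x\ge0$, $0<y\le1$ and $0\le t\le1$. So the spectral theorem yields
\begin{equation}\label{e:H}
\|P_tH-\rho_t^2H\|_2\le C\delta\qquad(0\le t\le1).
\end{equation}
Next we pair $W$ with $\varphi$. By symmetry and \eqref{e:eigen}, the terms containing $mv$ cancel, and
\[
\langle W,\varphi\rangle=\rho(p-q)\langle w,\varphi\rangle+O(\varepsilon).
\]
Since $p\ne q$, \eqref{e:VW} gives $\langle w,\varphi\rangle=O(\delta)$. On the other hand, the definition of $w$, together with \eqref{e:eigen} and \eqref{e:v}, gives
\[
\langle w,\varphi\rangle=\rho(1-\rho^2)\Big(\int\varphi^4\dd\mu-3\Big)+O(\delta).
\]
We conclude that
\begin{equation}\label{e:fourth}
\int\varphi^4\dd\mu=3+O(\delta).
\end{equation}

\emph{Step 3: short times.} Let $\tau=\delta^{1/2}$ and $0\le t\le\tau$. Put $D_j(x)=\int(\varphi(y)-\varphi(x))^j\dd\nu_{t,x}(y)$. By \eqref{e:eigen} and \eqref{e:H},
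\begin{equation}\label{e:D12}
\|D_1-(\rho_t-1)\varphi\|_1+\big\|D_2-(1-\rho_t^2)-(1-\rho_t)^2\varphi^2\big\|_1\le C\delta.
\end{equation}
Using also \eqref{e:fourth}, which says that $\|H\|_2^2=2+O(\delta)$, we find that
\begin{align*}
\int D_4\dd\mu&=2\int\varphi^4\dd\mu-8\langle\varphi^3,P_t\varphi\rangle+6\langle\varphi^2,P_t[\varphi^2]\rangle\\
&=6-24\rho_t+6(1+2\rho_t^2)+O(\delta)=12(1-\rho_t)^2+O(\delta)\le C\tau^2.
\end{align*}
By Taylor's theorem,
\[
\big\|P_t[F(\varphi)]-F(\varphi)-F'(\varphi)D_1-\tfrac12F''(\varphi)D_2\big\|_1\le[F]\int D_4^{3/4}\dd\mu\le C\tau^{3/2}[F].
\]
The increment $(\rho_t-1)z+(1-\rho_t^2)^{1/2}y$ in the definition of $U_tF(z)$ has first and second moments $(\rho_t-1)z$ and $1-\rho_t^2+(1-\rho_t)^2z^2$. Its third absolute moment is at most $C\tau^{3/2}(1+|z|^3)$. Expanding $U_tF$ in the same way and using \eqref{e:D12}, we get
\begin{equation}\label{e:short}
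\|P_t[F(\varphi)]-(U_tF)(\varphi)\|_1\le C\tau^{3/2}[F]\qquad(0\le t\le\tau).
\end{equation}

\emph{Step 4: all times.} For general $t$, let $t_k=\min(k\tau,t)$ and $F_k=U_{t_k}F$. Then
\[
P_t[F(\varphi)]-(U_tF)(\varphi)=\sum_{k:\,k\tau<t}P_{t-t_{k+1}}\big[P_{t_{k+1}-t_k}[F_k(\varphi)]-F_{k+1}(\varphi)\big].
\]
By \eqref{e:short}, the $L^1$ norm of the sum is at most $C\tau^{3/2}\sum_{k\ge0}e^{-\kappa k\tau}[F]\le C\tau^{1/2}[F]$. Since $\tau^{1/2}=\varepsilon^{1/48}$, this is \eqref{e:intertwine}. Integrating and letting $t\to\infty$ gives \eqref{e:law}.
\end{proof}

The operator $U_\theta$ is unbounded from $L^p(\gamma)$ to $L^q(\gamma)$ when $\theta<1$. Transferring the usual half-line examples to $E$ improves the bound $\lambda\ge\kappa$.

\begin{lemma}\label{l:gap}
There is $N_1=N_1(p,q,\theta)\ge1$ such that, if $\|P_\theta\|_{p\to q}\le K$ and $K\ge2$, then $\lambda\ge\kappa+K^{-N_1}$.
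\end{lemma}

\begin{proof}
Suppose that $\lambda<\kappa+\varepsilon$ with $0<\varepsilon\le1$, so that a function $\varphi$ as in Proposition \ref{p:factor} exists. Put
\[
p_\theta=1+(q-1)\rho_\theta^2>p,\qquad\alpha=\frac{q\rho_\theta}{p_\theta},\qquad I=\frac{\alpha^2}2+\frac{(1-\alpha\rho_\theta)^2}{2(1-\rho_\theta^2)}.
\]
Fix a smooth $\chi$ with $1_{[0,\infty)}\le\chi\le1_{[-1,\infty)}$. For $R\ge1$ let $F=\chi(\cdot-R)$ and $G=\chi(\cdot-\alpha R)$.

The integral $\int G\,U_\theta F\dd\gamma$ is at least the probability that a standard gaussian pair with correlation $\rho_\theta$ lies in $[R,R+1]\times[\alpha R,\alpha R+1]$. This probability is at least $e^{-IR^2-CR}$. The quantities $[F]$, $[G]$ and $[G\,U_\theta F]$ are bounded independently of $R$, so Proposition \ref{p:factor} gives
\begin{align*}
\langle P_\theta[F(\varphi)],G(\varphi)\rangle&\ge e^{-IR^2-CR}-C\varepsilon^{1/48},\\
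\|F(\varphi)\|_p^p\le\int F(\varphi)\dd\mu&\le e^{-R^2/2+CR}+C\varepsilon^{1/48},\\
\|G(\varphi)\|_{q'}^{q'}\le\int G(\varphi)\dd\mu&\le e^{-\alpha^2R^2/2+CR}+C\varepsilon^{1/48}.
\end{align*}
Suppose that $\varepsilon=e^{-C_1R^2}$, with $C_1=C_1(p,q,\theta)$ large. Then each error is at most half of the corresponding main term, and H\"older's inequality yields
\[
\log K\ge\Big(\frac1{2p}+\frac{\alpha^2}{2q'}-I\Big)R^2-CR=\Big(\frac1{2p}-\frac1{2p_\theta}\Big)R^2-CR.
\]
In the last step we used $1-\alpha\rho_\theta=(1-\rho_\theta^2)/p_\theta$. This inequality is false for $R^2=C_2\log K$ with $C_2=C_2(p,q,\theta)$ large. Hence $\lambda\ge\kappa+K^{-C_1C_2}$.
\end{proof}

\subsection{Functions close to a constant}

\begin{lemma}\label{l:local}
There is $\beta=\beta(p,q)>0$ with the following property. Suppose that $\|P_\sigma\|_{p\to q}\le K$ and $\omega:=e^{2\kappa-2\lambda\sigma}\le1$. If $f\ge0$, $\int f\dd\mu=1$ and $\|f\|_p=1+d$ with $d\le1$, then
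\[
\|P_\sigma f\|_q\le1+(\omega+CK^qd^\beta)d.
\]
\end{lemma}

\begin{proof}
We may assume that $d>0$. Let $g=f-1$ and $D=\int\psi_p(g)\dd\mu=d+O(d^2)$. For $0<\eta\le\frac12$, split $g=g_1+g_2$ with $g_1=g1_{|g|\le\eta}$. The properties of $\psi_p$ give
\begin{equation}\label{e:split}
\frac{p-1}2\|g_1\|_2^2\le(1+C\eta)D,\qquad\|g_2\|_a^a\le\frac{CD}\eta\quad(1\le a\le p).
\end{equation}
Choose $1<a<b\le2$ with $(\frac1a,\frac1b)$ on the segment joining $(1,1)$ to $(\frac1p,\frac1q)$. Then $a\le p$ and $b\le q$, and $\|P_\sigma\|_{a\to b}\le K$ by interpolation.

Let $h_j=P_\sigma g_j$, so that $|h_1|\le\eta$ and $h_1+h_2\ge-1$. We have the pointwise bound
\[
\psi_q(h_1+h_2)\le\psi_q(h_1)+C|h_1h_2|+C(|h_2|^b+|h_2|^q).
\]
This follows from Taylor's theorem where $|h_2|\le\frac14$, and elsewhere the left-hand side is at most $C|h_2|^q$. Since $|\int g_1\dd\mu|\le\|g_2\|_1$, \eqref{e:split} gives
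\[
\int\psi_q(h_1)\dd\mu\le(1+C\eta)\frac{q-1}2\big(e^{-2\lambda\sigma}\|g_1\|_2^2+\|g_2\|_1^2\big)\le(\omega+C\eta)D+C(D/\eta)^2.
\]
As $b'\ge2$ and $|g_1|\le1$, we also have
\begin{align*}
\int|h_1h_2|\dd\mu&\le K\|g_1\|_{b'}\|g_2\|_a\le CKD^{1/b'}(D/\eta)^{1/a},\\
\int(|h_2|^b+|h_2|^q)\dd\mu&\le CK^q\big((D/\eta)^{b/a}+(D/\eta)^{q/p}\big).
\end{align*}
The exponents $2$, $\frac1{b'}+\frac1a$, $\frac ba$ and $\frac qp$ all exceed $1$. So if $\eta=\frac12d^\beta$ with $\beta$ small enough, then $\int\psi_q(P_\sigma g)\dd\mu\le(\omega+CK^qd^\beta)d$. Finally,
\[
\|P_\sigma f\|_q=\Big(1+q\int\psi_q(P_\sigma g)\dd\mu\Big)^{1/q}\le1+\int\psi_q(P_\sigma g)\dd\mu.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t:main}(i)}
We keep the normalisation $s=1$. Let $\varepsilon=K^{-N_1}$, so that $\lambda\ge\kappa+\varepsilon$ by Lemma \ref{l:gap}. Suppose that
\begin{equation}\label{e:sigma}
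\max\Big(\frac{1+\theta}2,\,1-\frac{\varepsilon}{2(\kappa+1)}\Big)\le\sigma\le1.
\end{equation}
Then $\|P_\sigma\|_{p\to q}\le K$ and $\lambda\sigma\ge\kappa+\varepsilon/2$, and so $\omega\le1-\varepsilon/2$. Choose $d_0=K^{-N_2}\le1$, with $N_2=N_2(p,q,\theta)$, such that $CK^qd_0^\beta\le\varepsilon/4$ in Lemma \ref{l:local}. For bounded nonzero $f\ge0$ write $d(f)=\|f\|_p/\|f\|_1-1$. By Lemma \ref{l:local} and homogeneity,
\begin{equation}\label{e:near}
\|P_\sigma f\|_q\le\Big(1-\frac{\varepsilon d(f)}8\Big)\|f\|_p\qquad\text{if }d(f)\le d_0.
\end{equation}

Suppose instead that $d(f)>d_0$, and let $f_t=M^p_tf$. Then $\|f_t\|_p=\|f\|_p$, while $\|f_t\|_1$ is continuous in $t$ and tends to $\|f\|_p$. Thus $d(f_t)=d_0$ for some $t$. By \eqref{e:mono}, and by \eqref{e:near} with $\sigma=1$,
\begin{equation}\label{e:far}
\|P_1f\|_q\le\|P_1f_t\|_q\le\Big(1-\frac{\varepsilon d_0}8\Big)\|f\|_p.
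\end{equation}
The operator $P_{\sigma-\theta}-P_{1-\theta}$ has norm at most $C(1-\sigma)$ on $L^2$, by the spectral theorem, and at most $2$ on $L^1$ and $L^\infty$. Interpolating and composing with $P_\theta$, we obtain
\[
\|P_\sigma-P_1\|_{p\to q}\le CK(1-\sigma)^{2/\max(q,q')}.
\]
Take $\sigma=1-K^{-N}$. Since $K\ge2$, we may choose $N=N(p,q,\theta)$ so large that \eqref{e:sigma} holds and the last bound is at most $\varepsilon d_0/8$. Then \eqref{e:near} and \eqref{e:far} give $\|P_\sigma f\|_q\le\|f\|_p$ for all bounded $f\ge0$, and hence for all $f\in L^p$. \qed

\subsection{Proof of Corollary \ref{c:blowup}}
Let $s_*=\scl(p,q)=\shyp(p,q)$, which is positive by \eqref{e:trivial}. Suppose that $\|P_t\|_{p\to q}\le K$ for some $t\in(0,s_*)$ and $K\ge2$, and put $\theta=t/s_*$. If $\Cl(p,q,s)$ holds, then $\theta s\ge t$, and so $s_*\le(1-K^{-N})s$ by Theorem \ref{t:main}(i). Taking the infimum over such $s$ gives a contradiction.

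Finite irreducible reversible chains and compact connected manifolds have $\shyp(p,q)<\infty$, and $\|P_t\|_{1\to\infty}<\infty$ for all $t>0$. These classical facts (see \cite{DSC,BGL}) give the last assertion. \qed

\section{The reflected Ornstein--Uhlenbeck semigroup}\label{section:OU}

In this section we prove Theorem \ref{t:main}(ii). Let $K=e^{R^2}$. Let $\mu$ be the normalised restriction of $\gamma$ to $[-R,R]$, and let $Lf=f''-xf'$ with Neumann boundary conditions. Take $e^{2s}=\frac{q-1}{p-1}$.

The closure property follows from the argument of \cite{ABBMMS}. For smooth $g$ satisfying the boundary conditions, $(P_tg)'$ solves $\partial_th=h''-xh'-h$ with zero boundary values. The maximum principle therefore gives $|(P_tg)'|\le e^{-t}P_t|g'|$. Let $f$ be smooth and positive, with $f'(\pm R)=0$, and let $f_t=M^p_tf$ and $h=P_sf_t$. By the gradient bound and the Cauchy--Schwarz inequality,
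\[
\partial_th-Lh=(p-1)P_s\Big[\frac{(f_t')^2}{f_t}\Big]\ge(p-1)e^{2s}\frac{(h')^2}h=(q-1)\frac{(h')^2}{h}.
\]
That is, $\partial_t(h^q)\ge L(h^q)$. Since $h^q$ satisfies the Neumann conditions, \eqref{e:commute} follows for such $f$, and then for all bounded positive $f$ by approximation.

The density of $\mu$ is at least $(2\pi)^{-1/2}e^{-R^2/2}$. Hence
\[
\|g\|_\infty\le\|g\|_1+\int_{-R}^R|g'|\dd x\le\|g\|_2+CR^{1/2}e^{R^2/4}\|g'\|_2.
\]
By the spectral theorem, $\|(P_tf)'\|_2\le t^{-1/2}\|f\|_2$. Thus, for all large $R$,
\[
\|P_{\theta s}\|_{p\to q}\le\|P_{\theta s}\|_{1\to\infty}\le\|P_{\theta s/2}\|_{2\to\infty}^2\le CRe^{R^2/2}\le K.
\]
Finally, testing the Rayleigh quotient on the function $x$ gives, for all large $R$,
\[
\frac1\lambda\ge\int x^2\dd\mu=1-\frac{2Re^{-R^2/2}}{\sqrt{2\pi}\,\gamma([-R,R])}\ge1-K^{-1/3}.
\]
By \eqref{e:trivial}, $\shyp(p,q)\ge s/\lambda\ge(1-K^{-1/3})s$. \qed

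\section{Jump processes}\label{section:jump}

For $a,b>0$ let
\[
\phi_r(a,b)=a\,\psi_r\Big(\frac ba-1\Big)=\int_a^b\big((y/a)^{r-1}-1\big)\dd y.
\]
This function is nonnegative and homogeneous of degree one. It is jointly convex, being the perspective of a convex function. For a finite chain put
\[
\Phi_r(f)(x)=\sum_{y\ne x}k(x,y)\phi_r(f(x),f(y)),
\]
so that $\frac1rf^{1-r}L(f^r)=Lf+\Phi_r(f)$.

\begin{lemma}\label{l:criterion}
For a finite chain, $\Cl(p,q,s)$ holds if and only if $\Phi_q(P_sf)\le P_s\Phi_p(f)$ for all $f>0$.
\end{lemma}

\begin{proof}
Necessity follows by differentiating \eqref{e:commute} at $t=0$. Conversely, $f_t=M^p_tf$ satisfies $\partial_tf_t=Lf_t+\Phi_p(f_t)$. So $h_t=P_sf_t$ satisfies $\partial_th_t\ge Lh_t+\Phi_q(h_t)$, which means that $\partial_t(h_t^q)\ge L(h_t^q)$. Hence $h_t^q\ge P_t[h_0^q]$, and this is \eqref{e:commute}.
\end{proof}

\subsection{Proof of Theorem \ref{t:finite}}
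Here the constants $C,c_0>0$ may depend on the chain and on $p$. We normalise $f>0$ by $\int f\dd\mu=1$, so that $f\le C$, and we write $\ell=\|f-1\|_1\le2$. Uniformly in such $f$,
\begin{equation}\label{e:longtime}
P_sf=1+e^{-\lambda s}(\Pi f+o(1))\quad(s\to\infty),\qquad\|P_sf-1\|_\infty\le Ce^{-\lambda s}\ell.
\end{equation}
The supremum of $\Pi f(y)-\Pi f(x)$ over such $f$ and over $x\sim y$ is $A$. For fixed $\beta>0$, define $s_q$ by $e^{-\lambda s_q}=\beta q^{-1}\log q$. For the first formula it suffices to show that, for large $q$, closure fails at every $s\le s_q$ if $\beta A>1$, and holds at $s_q$ if $\beta A<1$.

Suppose that $\beta A>1$. Fix $f$, $\eta>0$ and $x\sim y$ such that $\beta(\Pi f(y)-\Pi f(x))>1+\eta$, and let
\[
z(s)=\max_{x'\sim y'}\frac{P_sf(y')}{P_sf(x')}-1.
\]
By \eqref{e:longtime}, $z(s)\ge(1+\eta)\beta^{-1}e^{-\lambda s}$ for large $s$. The function $z$ is continuous and positive, because $P_sf$ is never constant. So, for large $q$, we have $z(s)\ge(1+\eta)q^{-1}\log q$ for all $s\in[0,s_q]$. For these $s$,
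\[
\max\Phi_q(P_sf)\ge c_0(\min f)\,\psi_q\big((1+\eta)q^{-1}\log q\big),
\]
and the last factor is asymptotic to $q^\eta$. Since $P_s\Phi_p(f)\le\max\Phi_p(f)$, which is independent of $q$ and $s$, the criterion in Lemma \ref{l:criterion} fails.

Suppose that $\beta A<1$ and $s=s_q$. For any normalised $f$ and any $x\sim y$, the number $z=P_sf(y)/P_sf(x)-1$ satisfies
\[
|z|\le(A+o(1))e^{-\lambda s}\qquad\text{and}\qquad|z|\le Ce^{-\lambda s}\ell.
\]
For $q\ge2$ we have $\psi_q(z)\le qz^2e^{q|z|}$. Therefore
\[
\Phi_q(P_sf)\le C(\log q)^2q^{\beta A-1+o(1)}\ell^2=o(1)\ell^2,
\]
uniformly in $f$. On the other hand, $\phi_p(a,b)\ge c_0(a-b)^2$ when $0<b\le a\le C$. Each edge has an orientation to which this applies, so irreducibility gives $\int\Phi_p(f)\dd\mu\ge c_0\ell^2$. For large $s$ we have $P_s\Phi_p(f)\ge\frac12\int\Phi_p(f)\dd\mu$. Hence the criterion holds for large $q$.

The lower bound for $\shyp(p,q)$ is \eqref{e:trivial}. For the upper bound, let $h=P_sf-1$. Hoeffding's inequality and \eqref{e:longtime} give
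\[
\|P_sf\|_q\le\Big(\int e^{qh}\dd\mu\Big)^{1/q}\le e^{q\|h\|_\infty^2/2}\le\exp(Cqe^{-2\lambda s}\ell^2).
\]
Also $\|f\|_p=(1+p\int\psi_p(f-1)\dd\mu)^{1/p}\ge e^{c_0\ell^2}$. Thus $\|P_s\|_{p\to q}\le1$ as soon as $Cqe^{-2\lambda s}\le c_0$. \qed

\subsection{Proof of Theorem \ref{t:jump}(i)}
Let $\mathcal D$ be the domain of $\mathcal E$, and let $h\in\mathcal D$ with $1\le h\le2$. For $r>1$, both $h^r$ and $h^{1-r}$ lie in $\mathcal D$, and Taylor's theorem gives
\[
\Big|\int(M^r_th-h)\dd\mu-\frac1r\langle h^{1-r},P_t[h^r]-h^r\rangle\Big|\le C_r\|P_t[h^r]-h^r\|_2^2.
\]
By the spectral theorem the right-hand side is $o(t)$ as $t\to0$. Hence
\[
\lim_{t\to0}\frac1t\int(M^r_th-h)\dd\mu=-\frac1r\mathcal E(h^{1-r},h^r)=:I_r(h).
\]
Fix $f\in\mathcal D$ with $1\le f\le2$. Integrating \eqref{e:commute} shows that $I_q(P_sf)\le I_p(f)$ for all $s>0$, where $q=1+(p-1)e^{2cs}$.

If $1\le a\le b\le2$ and $z=(q-1)\log(b/a)$, then $z\ge\frac12(q-1)(b-a)$ and
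\[
(a^{1-q}-b^{1-q})(b^q-a^q)\ge(1-e^{-z})(e^z-1)=2(\cosh z-1).
\]
It follows that
\[
\int\Big(\cosh\Big(\frac{q-1}2\nabla P_sf\Big)-1\Big)\dd J\le qI_p(f).
\]
Keeping one term of the power series, we obtain, for every even $k\ge2$,
\begin{equation}\label{e:decay}
\|\nabla P_sf\|_{L^k(J)}\le C_{k,p,f}\,e^{-2c(1-1/k)s}.
\end{equation}

Let $B\subset E\times E$ have $J(B)<\infty$. The functional $\Lambda g=\int_B\nabla g\dd J$ is bounded on the Hilbert space $\mathcal D$. So $m(S)=\Lambda(1_S(-L)f)$ is a finite signed measure on $[0,\infty)$, and $\Lambda(P_sf)=\int e^{-s\xi}\dd m(\xi)$. For $\operatorname{Re}\zeta<0$,
\[
\int\frac{\mathrm dm(\xi)}{\xi-\zeta}=\int_0^\infty e^{s\zeta}\Lambda(P_sf)\dd s.
\]
By \eqref{e:decay} and H\"older's inequality, the right-hand side is holomorphic for $\operatorname{Re}\zeta<2c$. The Stieltjes inversion formula then shows that $m$ vanishes on $[0,2c)$.

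Since $B$ was arbitrary, $g=1_{[0,2c)}(-L)f$ satisfies $\nabla g=0$ almost everywhere with respect to $J$. Thus $\mathcal E(g,g)=0$, and so $1_{(0,2c)}(-L)f=0$. The functions $f$ under consideration span a dense subspace of $L^2(\mu)$. By ergodicity, $\lambda\ge2c$. \qed

\subsection{Proof of Theorem \ref{t:jump}(ii)}
Now $\rho=e^{-s}=\frac{p-1}{q-1}$ and $\Phi_r(f)=\frac12\sum_i\phi_r(f,f^i)$. We verify the criterion of Lemma \ref{l:criterion} for each $i$ separately. Write $P_s=P^{(i)}P'$, where $P^{(i)}g=\frac{1+\rho}2g+\frac{1-\rho}2g^i$ and $P'$ acts on the other variables. By Jensen's inequality, $P'\phi_p(f,f^i)\ge\phi_p(g,g^i)$ with $g=P'f$. By homogeneity it therefore suffices to prove the two-point inequality
\begin{equation}\label{e:twopoint}
\Theta_q(\rho x)\le\frac{1+\rho}2\Theta_p(x)+\frac{1-\rho}2\Theta_p(-x)\qquad(|x|<1),
\end{equation}
where
\[
\Theta_r(x)=\phi_r(1-x,1+x)=x\int_{-1}^1\big(e^{(r-1)G_\sigma(x)}-1\big)\dd\sigma,\qquad G_\sigma(x)=\log\frac{1+\sigma x}{1-x}.
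\]
For $|\sigma|\le1$, the function $G_\sigma$ is nondecreasing on $(-1,1)$ and vanishes at $0$. It is convex on $[0,1)$, since there $G_\sigma''(x)=(1-x)^{-2}-\sigma^2(1+\sigma x)^{-2}\ge0$.

If $x\ge0$, convexity gives $(q-1)G_\sigma(\rho x)\le(p-1)G_\sigma(x)$. Hence $\Theta_q(\rho x)\le\rho\Theta_p(x)$, and \eqref{e:twopoint} follows because $\Theta_p\ge0$.

If $x<0$, we use the inequality $\rho(1-z)\le1-z^\rho$ for $z\ge0$, followed by $G_\sigma(\rho x)\ge G_\sigma(x)$. This gives
\[
\Theta_q(\rho x)=|x|\int_{-1}^1\rho\big(1-e^{(q-1)G_\sigma(\rho x)}\big)\dd\sigma\le|x|\int_{-1}^1\big(1-e^{(p-1)G_\sigma(\rho x)}\big)\dd\sigma\le\Theta_p(x).
\]
Moreover $G_\sigma(x)+G_\sigma(-x)=\log\frac{1-\sigma^2x^2}{1-x^2}\ge0$. By the arithmetic--geometric mean inequality,
\[
\Theta_p(-x)-\Theta_p(x)=|x|\int_{-1}^1\big(e^{(p-1)G_\sigma(-x)}+e^{(p-1)G_\sigma(x)}-2\big)\dd\sigma\ge0.
\]
So \eqref{e:twopoint} holds in this case too. \qed

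\section{Further remarks}\label{section:further}

Proposition \ref{p:factor} contains an exact rigidity statement. Suppose that $\lambda$ is an eigenvalue of $-L$, and that $\Cl(p,q,s)$ holds for one pair $1<p<q<\infty$ at the time $s=\frac1{2\lambda}\log\frac{q-1}{p-1}$. After rescaling time, the proposition applies to any normalised real eigenfunction $\varphi$ for $\lambda$, with every $\varepsilon>0$. Hence $\varphi$ has the standard gaussian law, and it intertwines $(P_t)$ with the one-dimensional Ornstein--Uhlenbeck semigroup of rate $\lambda$. Unlike \cite{CZ,GKKO}, we do not obtain a product decomposition of the underlying space.

Our lower bounds use $\Cl(p,q,s)$ only through \eqref{e:commute}. They therefore remain valid if \eqref{e:utilde} is merely required to map \emph{solutions} to supersolutions. They do rely on the pointwise nature of that requirement, and they make no assertion about when the integrated quantity in \eqref{e:mono} is monotone.

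Finally, we have not determined the best exponent $N$ in Theorem \ref{t:main}. Nor have we treated nonsymmetric semigroups, or the closure properties for reverse hypercontractivity listed in \cite[Section 4]{ABBMMS}.

\end{document}
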